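# A Direct Convergence Proof for String Averaging in Sparse Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Censor–Segal convergence theorem for string averaging with component-wise weights. The setting is a finite family of directed operators $T_i$ on $R^n$ that have a common fixed point, with each $T_i-I$ closed at $0$ and relaxation parameters in $[\varepsilon,2-\varepsilon]$. One inequality in a weighted norm replaces both the lifting to a higher-dimensional space and the appeal to an external convergence theorem. The proof needs no bound on the number of steps within a string and no almost cyclic control. The iterates converge to a common fixed point whenever every operator is used infinitely often.

## 1 Introduction

Let $T_1,\dots,T_m$ be operators on $R^n$, with fixed point sets $\operatorname{Fix}T_i$. The *common fixed point problem* asks for a point

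$$x^*\in\Omega:=\bigcap_{i=1}^m\operatorname{Fix}T_i. \tag{1}$$

For directed operators, Censor and Segal [11] proposed a method that exploits sparseness. It processes several strings of operators in parallel and then averages each component over only those strings that can change it. Their main result [11, Theorem 18] is that the iterates converge to a solution of (1) when $\Omega\neq\emptyset$.

Their proof builds new operators and strings in a higher-dimensional space and shows that these operators inherit the properties of the old ones. It then identifies the averaging with an orthogonal projection and invokes a convergence theorem of Combettes [12, Theorem 6.6].

Our objective is to prove the theorem without any of these steps. We stay in $R^n$ and weight each component by the number of strings over which it is averaged. In this norm, convexity of the square shows that no iteration increases the distance to a solution. A cluster point then traps the sequence, because eventually the only operators used near it are those that fix it.

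Three hypotheses must be made explicit.

* Each $T_i-I$ is closed at $0$. This is assumed in the proof in [11].
* The relaxation parameters lie in $[\varepsilon,2-\varepsilon]$ for some $\varepsilon>0$, as in [11, Algorithm 20]. The interval printed in [11, Algorithm 5] is $[0,2]$, and with it the theorem is false.
* Every operator is used infinitely often. This is weaker than the almost cyclic control on which the proof in [11] relies.

Remark 8 shows that none of the three can be omitted. The bound $N$ that [11] places on the number of steps in a string is not needed.

Section 2 recalls directed operators, Section 3 contains the algorithm and its convergence proof, and Section 4 treats subgradient projections.

### 1.1 Earlier work

String averaging originates with Censor, Elfving and Herman [6], and component averaging with Censor, Gordon and Gordon [8]. The two are combined in the CARP method of Gordon and Gordon [14], which uses orthogonal projections. Their lifting, a relative of Pierra's product space [15], is the model for the one in [11]. These two are the only earlier convergence proofs for the scheme that we know. Censor, Nisenbaum and Reich [9] recently placed CARP in a general framework, but prove convergence for a different scheme. Cegielski and Censor [4, Theorem 27] treat component-wise weights in a simultaneous method, under the stronger assumption that the operators are directed in each component separately.

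The ingredients of our proof have precedents. The weighted norm is the length of the lifted vector in [11, 14], and diagonally weighted norms are familiar from linear methods such as DROP [7]. Trapping a sequence near a cluster point is a known device for finite-dimensional iterations with unrestricted control. See Aharoni and Censor [1], Elsner, Koltracht and Neumann [13], Bauschke and Borwein [2], and, for continuous directed operators, Censor, Reem and Zaknoon [10]. Our contribution is the inequality of Lemma 6, which lets this device act directly on the component-averaged iterates.

## 2 Directed operators

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $I$ for the identity. The following class is due to Bauschke and Combettes [3]. Its members are now often called *cutters*.

**Definition 1** *An operator $T:R^n\to R^n$ is* directed *if*

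$$\langle T(y)-y,\;T(y)-z\rangle\le0\quad\text{for all } y\in R^n,\ z\in\operatorname{Fix}T. \tag{2}$$

**Definition 2** *The operator $T-I$ is* closed at $0$ *if $y^\nu\to x$ and $T(y^\nu)-y^\nu\to0$ together imply $T(x)=x$.*

Fix $\varepsilon\in(0,1]$ throughout. The next estimate is standard.

**Lemma 3** *Let $T$ be directed, $z\in\operatorname{Fix}T$, $\lambda\in[\varepsilon,2-\varepsilon]$ and $y^+=y+\lambda(T(y)-y)$. Then*

$$\|y^+-z\|^2\le\|y-z\|^2-\varepsilon^2\|T(y)-y\|^2. \tag{3}$$

**Proof.** With $d=T(y)-y$, inequality (2) reads $\langle d,y-z\rangle\le-\|d\|^2$. Hence

$$\|y^+-z\|^2=\|y-z\|^2+2\lambda\langle d,y-z\rangle+\lambda^2\|d\|^2\le\|y-z\|^2-\lambda(2-\lambda)\|d\|^2,$$

and $\lambda(2-\lambda)\ge\varepsilon^2$. ■

## 3 The string averaging scheme

### 3.1 Sparseness and the algorithm

Let $S_1,\dots,S_t$ be *strings*, that is, nonempty ordered subsets of $\{1,\dots,m\}$. They may overlap.

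**Definition 4** [11, Definition 10] *An index $j$ is a* void *of $T$ if $(T(y))_j=y_j$ for all $y\in R^n$.*

For $1\le j\le n$ put

$$I_j:=\{p\mid j\text{ is not a void of }T_i\text{ for some }i\in S_p\},\qquad s_j:=|I_j|. \tag{4}$$

The averaging below requires $s_j\ge1$. If some $I_j$ is empty, replace it by $\{1\}$, so that the $j$-th component stays constant. Any other enlargement of the sets $I_j$ is also allowed. We make no assumption on the number of voids.

**Algorithm 5** (cf. [11, Algorithm 14])

**Initialization:** Choose any $x^0\in R^n$.

**Iteration $k$:** Given $x^k$, do the following.

(i) For each $p=1,\dots,t$, start at $x^k$ and perform finitely many *steps*

$$y\mapsto y+\lambda(T_i(y)-y),\qquad i\in S_p,\quad\lambda\in[\varepsilon,2-\varepsilon], \tag{5}$$

where $i$ and $\lambda$ may be chosen anew at each step. Call the end-point $\overline x^{\,p}$.

(ii) Set

$$x^{k+1}_j=\frac1{s_j}\sum_{p\in I_j}\overline x^{\,p}_j,\qquad j=1,\dots,n. \tag{6}$$

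Sparseness enters the proof only through the following consequence of (4) and (5):

$$\overline x^{\,p}_j=x^k_j\quad\text{whenever } p\notin I_j. \tag{7}$$

### 3.2 Convergence

Call $\|T_i(y)-y\|$ the *residual* of the step (5). Let $R_k$ be the sum of the squared residuals of all steps of iteration $k$, over all strings. Define a norm by

$$\|x\|_s^2:=\sum_{j=1}^n s_jx_j^2,$$

and note that $\|x\|\le\|x\|_s$.

**Lemma 6** *Let the $T_i$ be directed. If $z$ is fixed by every operator used in iteration $k$, then*

$$\|x^{k+1}-z\|_s^2\le\|x^k-z\|_s^2-\varepsilon^2R_k. \tag{8}$$

**Proof.** For each $j$, (6) and convexity of the square give

$$s_j\big[(x_j^{k+1}-z_j)^2-(x_j^k-z_j)^2\big]\le\sum_{p\in I_j}\big[(\overline x_j^{\,p}-z_j)^2-(x_j^k-z_j)^2\big].$$

By (7), the sum on the right can be extended to all $p$, since the added terms are zero. Summing over $j$ and then applying (3) to each step of each string, we obtain

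$$\|x^{k+1}-z\|_s^2-\|x^k-z\|_s^2\le\sum_{p=1}^t\big[\|\overline x^{\,p}-z\|^2-\|x^k-z\|^2\big]\le-\varepsilon^2R_k.\qquad■$$

**Theorem 7** *Let $T_1,\dots,T_m$ be directed operators on $R^n$ with $\Omega\ne\emptyset$ and with each $T_i-I$ closed at $0$. Then every sequence generated by Algorithm 5 converges, and its limit is fixed by each operator that is used infinitely often. In particular, if all the operators are used infinitely often, the limit solves (1).*

**Proof.** Lemma 6 with $z\in\Omega$ shows that $\{x^k\}$ is bounded and $\sum_kR_k<\infty$. Let $x^*$ be a cluster point of $\{x^k\}$. There is an $r>0$ such that, for all $i$ and $y$,

$$\|y-x^*\|<r\ \text{ and }\ \|T_i(y)-y\|<r\quad\Longrightarrow\quad T_i(x^*)=x^*. \tag{9}$$

Otherwise, as $m$ is finite, some $T_i$ that does not fix $x^*$ would admit points $y^\nu\to x^*$ with $T_i(y^\nu)-y^\nu\to0$, contrary to closedness. Choose $K$ such that $\|x^K-x^*\|_s<r$ and $R_k<r^2$ for all $k\ge K$.

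Suppose that $k\ge K$ and $\|x^k-x^*\|_s<r$. In iteration $k$, every residual is less than $r$ and every string starts in the ball $B=\{y\mid\|y-x^*\|<r\}$. A step that starts in $B$ uses an operator that fixes $x^*$, by (9), and therefore ends in $B$, by (3). So all operators used in iteration $k$ fix $x^*$, and Lemma 6 with $z=x^*$ gives

$$\|x^{k+1}-x^*\|_s\le\|x^k-x^*\|_s<r.$$

By induction, both conclusions hold for every $k\ge K$. Thus every operator used from iteration $K$ onward fixes $x^*$. Moreover, $\|x^k-x^*\|_s$ is eventually nonincreasing and has a subsequence tending to $0$, so $x^k\to x^*$. ■

**Remark 8** The three hypotheses listed in the introduction are needed even on the real line. Take one string, one step per iteration and $x^0=2$. In each example below the operators are directed and $\Omega=\{0\}$.

(i) *Closedness.* Let $T_1(y)=0$ for $y\le1$ and $T_1(y)=(y+1)/2$ for $y>1$. With $\lambda=1$ we get $x^k=1+2^{-k}\to1$.

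(ii) *Relaxation.* Let $T_1\equiv0$. The choice $\lambda=0$ gives $x^k=2$, and the choice $\lambda=2$ gives $x^k=2(-1)^k$.

(iii) *Control.* Let $T_1=I$ and $T_2\equiv0$. If only $T_1$ is used, then $x^k=2$.

**Remark 9** An operator may depend on a component that it never changes. For example, $T(y_1,y_2)=(y_1/(2+y_2^2),\,y_2)$ is continuous and directed, and $2$ is a void of it. The lifting in [11, (24)–(25)] replaces by zero the components that are voids of an entire string, so it need not reproduce the original iteration for such operators. Theorem 7 covers them.

## 4 Special case: The convex feasibility problem

Let $f_1,\dots,f_m:R^n\to R$ be convex and put $C_i=\{x\mid f_i(x)\le0\}$. Let $I_j$ be the set of those $p$ for which some $f_i$ with $i\in S_p$ depends on $x_j$, enlarged as before if it is empty. The method of [11, Algorithm 21] replaces (5) by the subgradient projection step of Censor and Lent [5],

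$$y\mapsto y+\lambda d,\qquad d=\begin{cases}-\dfrac{f_i(y)}{\|q\|^2}\,q,&\text{if } f_i(y)>0,\\[2mm]0,&\text{if } f_i(y)\le0,\end{cases} \tag{10}$$

where $i\in S_p$, $\lambda\in[\varepsilon,2-\varepsilon]$ and $q\in\partial f_i(y)$. The subgradient may be chosen anew at each step. If $C_i\neq\emptyset$ and $f_i(y)>0$, then $y$ does not minimize $f_i$, so $q\ne0$.

**Corollary 10** *Suppose that $\bigcap_iC_i\ne\emptyset$ and that every $f_i$ is used infinitely often. Then every sequence generated by Algorithm 5 with the steps (10) converges to a point of $\bigcap_iC_i$.*

**Proof.** Read $d$ for $T_i(y)-y$ and $C_i$ for $\operatorname{Fix}T_i$ in the proofs above. Those proofs use only the following three properties of the steps.

(a) *If $z\in C_i$, then $\langle d,y-z\rangle\le-\|d\|^2$.* This is trivial when $d=0$. Otherwise it follows from $\langle q,y-z\rangle\ge f_i(y)-f_i(z)\ge f_i(y)$.

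(b) *If $f_i$ does not depend on $x_j$, then $d_j=0$, so (7) holds.* Indeed, the subgradient inequality at $y\pm e_j$, with $e_j$ the $j$-th unit vector, gives $q_j=0$.

(c) *If $y^\nu\to x$ and the corresponding vectors $d^\nu$ for $f_i$ tend to $0$, then $x\in C_i$.* A finite convex function on $R^n$ is continuous, and its subgradients are uniformly bounded on bounded sets [16, Corollary 10.1.1 and Theorem 24.7]. Hence $f_i(y^\nu)\le L\|d^\nu\|$ for some constant $L$, and $f_i(x)\le0$. ■
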